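# Ground-State Energy of Dictionary Learning on White Noise at Low Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica symmetric (RS) theory of dictionary learning contains a failure solution, which treats the data as white noise and predicts how well a sparse code can fit them. We bound the error of this prediction from both sides. We consider white Gaussian data, a fixed aspect ratio of the dictionary, many samples per atom, and a small density $\theta$ of non-zero coefficients. If the mean square of these coefficients is limited to $\Lambda\ge\ln(1/\theta)$, no dictionary lowers the energy by more than $C\theta\ln\ln\Lambda$ below the RS value. Conversely, an explicit dictionary with $\Lambda=O(\ln(1/\theta))$ lowers it by $\theta/250$. For coefficient budgets that admit this dictionary and grow at most like a power of $\ln(1/\theta)$, the two leading terms of the RS formula are therefore exact. The formula is not, however, a lower bound on the energy.

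## Introduction

Many methods of signal processing describe a signal as a combination of a few columns (atoms) of a matrix called the dictionary. In *dictionary learning* (DL), this matrix is chosen to fit a set of training signals [1]. A sparse code fits part of any data set, even one without structure. The size of this spurious fit is the baseline against which a learned dictionary must be judged.

Sakata and Kabashima [2] studied DL by the replica method. They found a success solution and a failure solution, and located the learning transition where the energy of the latter becomes positive. That energy is governed by an effective number of degrees of freedom per atom, $\theta_{\rm eff}$. With $L=\ln(1/\theta)$, it behaves as $\theta(2L-\ln L+O(1))$ at low density. They noted that the RS solution is unstable and argued that the corrections should only raise its energy.

The size and sign of these corrections are the subject of this Letter. Later analyses of DL mainly concern Bayes-optimal inference [3,4]. The sparse approximation of white noise by a *random* dictionary has been treated by replicas [5,6], and $\theta_{\rm eff}$ is exact for an *orthonormal* one, where it appears as the degrees of freedom of best subset selection [7]. A learned dictionary need be neither.

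To our knowledge, the existing bounds for arbitrary dictionaries come from counting the subspaces spanned by the atoms [8,9]. At best, this count gives $\theta(2L+\ln L+O(1))$, whose second term has the opposite sign to the RS prediction. It cannot distinguish subspaces that share atoms from unrelated ones.

Here we use the linearity of the representation to close this gap. Our main result is that the RS term $-\ln L$ is correct for optimal dictionaries on white data, provided that the coefficient budget $\Lambda$ satisfies $210L\le\Lambda\le\exp(L^{o(1)})$. No incoherence or randomness of the dictionary is assumed. We also construct a dictionary that beats the RS value at order $\theta$.

## Problem setting

Let $Y$ be an $M\times P$ matrix of independent standard Gaussians. We study

$$
e_N=\frac1{NP}\,\mathbb E\min_{D,X}\|Y-DX\|_F^2,\qquad
\|X\|_0\le NP\theta,\quad \|X\|_F^2\le\Lambda NP\theta, \tag{1}
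$$

where $D$ is an $M\times N$ matrix with unit columns and $\|\cdot\|_0$ counts non-zero entries. Since columns can be rescaled, the learning strategy of [2] is the case $\Lambda=\infty$. We let $N\to\infty$ with $M/N\to\alpha>0$ and $P/N\to\gamma$, and then let $\gamma\to\infty$. The resulting lower and upper limits of $e_N$ are denoted by $e_-$ and $e_+$.

For a standard Gaussian $z$, put $T(v)=\mathbb P(z>v)$ and define $v_\theta$ by $2T(v_\theta)=\theta$. The function written $\theta^{\rm F}_{\rm eff}$ in [2] is

$$
\theta_{\rm eff}(\theta)=\mathbb E[z^2;|z|>v_\theta]=\theta\,\bigl(2L-\ln L+2-\ln\pi+o(1)\bigr). \tag{2}
$$

On the failure solution, both overlaps with the planted factors vanish. Eliminating the conjugate variables from eq. (3) of [2] then leaves

$$
2f=\mathop{\rm extr}_{Q_X,\chi_D,\chi_X}\Bigl\{\frac{\alpha\gamma(Q_X+\rho)}{1+Q_X\chi_D+\chi_X}-\frac\alpha{\chi_D}-\frac{\gamma\theta_{\rm eff}Q_X}{\chi_X}\Bigr\}.
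$$

The data enter only through their variance $\rho$, so this is the RS expression for white noise. For $\alpha>\theta_{\rm eff}$ and $\gamma$ above the transition, it gives

$$
e_{\rm RS}=\frac{2f}{\rho\gamma}=\alpha-\Bigl(\sqrt{\theta_{\rm eff}}+\sqrt{\alpha/\gamma}\Bigr)^2\ \longrightarrow\ \alpha-\theta_{\rm eff}\qquad(\gamma\to\infty). \tag{3}
$$

In this limit, the saddle point has $\Lambda\simeq2L$ at small $\theta$. Our aim is to compare $e_\pm$ with eq. (3). Throughout, $C$ denotes an absolute constant that may change from line to line.

## Information-theoretic approach

The basis of our analysis is an inequality for a single sample, valid in every dimension.

**Theorem 1.** *Let $\theta\le e^{-20}$, $k=\theta N$ and $\Lambda\ge L$. Let $D$ be any $M\times N$ matrix with columns of norm at most one, and let $y$ be standard Gaussian in $\mathbb R^M$. Let $x\in\mathbb R^N$ have any joint law with $y$ such that $\mathbb E\|x\|_0\le k$ and $\mathbb E|x|^2\le\Lambda k$. Then the gain $d=\mathbb E\bigl[|y|^2-|y-Dx|^2\bigr]$ satisfies*

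$$
d\le k\,(2L-\ln L+C\ln\ln\Lambda). \tag{4}
$$

The proof, given in the Appendix, has three stages.

1. If $d$ is near $2Lk$, the code uses almost all the entropy available to it. Linearity then forces every part of the code to predict its proportional share of $y$, and the signs of the coefficients suffice for this prediction.
2. The predictions made by the different parts approximately form a cube with about $k$ orthogonal edges.
3. Given the signs, $y$ must be confined to a thin slab along each edge. Otherwise a well-chosen half of the code would predict more than its entropy permits. This confinement costs about $\frac12\ln L$ nats per active atom.

Theorem 1 carries over to learned dictionaries.

**Corollary.** *For $\alpha>0$, $\theta\le e^{-20}$ and $L\le\Lambda<\infty$,*

$$
e_-\ge\alpha-\theta_{\rm eff}-C\theta\ln\ln\Lambda. \tag{5}
$$

*Proof.* Take a minimizer $(D,X)$ of eq. (1) and fix $h\in(0,1)$. Round the entries of $D$, independently and without bias, to neighbouring multiples of $h/\sqrt M$. The result $\hat D$ has columns of norm at most 2 and takes at most $(C/h)^{MN}$ values. Moreover, $\mathbb E\|(D-\hat D)X\|_F^2\le h^2\Lambda NP\theta$.

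Let $(y,x)$ be a uniformly chosen column of $(Y,X)$. Since the samples are independent, the mutual information satisfies $I(y;\hat D)\le MN\ln(C/h)/P$. Talagrand's inequality [10] states that a law with relative entropy $\kappa$ from the standard Gaussian can be coupled to it with mean square distance at most $2\kappa$. Given $\hat D$, we use it to replace $y$ by a standard Gaussian vector. We then apply Theorem 1 to $(\hat D/2,2x)$ with budget $4\Lambda$. By eq. (2) and the triangle inequality,

$$
\alpha-\theta_{\rm eff}-C\theta\ln\ln\Lambda\le\liminf_N\Bigl(\sqrt{e_N}+h\sqrt{\Lambda\theta}+\sqrt{2\alpha\ln(C/h)/\gamma}\Bigr)^2 .
$$

Let $\gamma\to\infty$ and then $h\to0$. ∎

## Physical implications

The quantity $\theta_{\rm eff}$ has a simple meaning. Suppose that $\mathbb E x_ix_j=0$ for $i\ne j$, and let $z_i$ be the component of $y$ along the $i$th unit atom. Then

$$
d=\sum_i\mathbb E[2x_iz_i-x_i^2]\le\sum_i\mathbb E[z_i^2;x_i\ne0]\le N\theta_{\rm eff}(\theta),
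$$

because $\theta_{\rm eff}$ is increasing and concave. Hard thresholding in an orthonormal basis attains equality. Any improvement on the RS value must therefore come from correlated coefficients, for instance through cancellations between nearly parallel atoms.

Theorem 1 limits what such cancellations can achieve. By eq. (5), lowering the energy by $t\theta$ requires $\Lambda\ge\exp(e^{t/C})$.

The theorem also applies to regression. Consider a design with unit columns and least singular value $\sigma>0$. Best subset selection of $k\le e^{-20}N$ variables on pure noise has $\mathbb E|x|^2\le CLk/\sigma^2$, by the subspace count. It thus explains at most $Ck\ln\ln(L/\sigma^2)$ more variance than it does on an orthogonal design.

## Actual construction

Cancellations do produce an extensive gain.

**Theorem 2.** *For every $\alpha>0$ there is $\theta_0>0$ such that, for $\theta<\theta_0$, $\Lambda\ge210L$ and every $\gamma>0$,*

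$$
\limsup_N e_N\le\alpha-\theta_{\rm eff}-\theta/250. \tag{6}
$$

*Proof.* We first analyse one bundle of nearly parallel atoms and then assemble many bundles.

*A single bundle.* Take the $m$ atoms $\mathbf e_i+10\mathbf e_0$, $1\le i\le m$, in $\mathbb R^{m+1}$. Let $z=(z_0,\dots,z_m)$ be standard Gaussian, and order $z_1,\dots,z_m$ as $z_{(1)}\ge\dots\ge z_{(m)}$. For a threshold $v>0$, let $J$ contain the two indices of each pair satisfying

$$
z_{(j)}-z_{(m+1-j)}>2v .
$$

Put $\Sigma=\sum_{i\in J}z_i$. Use the coefficients $x_i=z_i+(z_0/10-\Sigma)/|J|$ on $J$ and zero elsewhere. When $J\neq\emptyset$, the fit $\hat z$ reproduces $z_0$ exactly, and

$$
|z|^2-|z-\hat z|^2=\sum_{i\in J}z_i^2+z_0^2-\frac{(z_0/10-\Sigma)^2}{|J|}. \tag{7}
$$

Let $m\to\infty$ with $2mT(v)\to c$. Each selected pair contains a coordinate of modulus greater than $v$, and the selection rule gives

$$
|J|\le2\,\#\{i\ge1:|z_i|>v\},\qquad |\Sigma|\le2\sum_{i\ge1}(|z_i|-v)_+ .
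$$

Hence $|J|$ has bounded moments and $\mathbb E\Sigma^2=O(v^{-2})$.

The variables $mT(z_{(j)})$ and $mT(-z_{(m+1-j)})$ converge jointly to the arrival times $t_j,t'_j$ of two independent unit Poisson processes. With $s_j=2\sqrt{t_jt'_j}$, it follows that

$$
2v\,(z_{(j)}-z_{(m+1-j)}-2v)\ \longrightarrow\ 4\ln(c/s_j)
$$

in law. The left side is at most $z_{(j)}^2+z_{(m+1-j)}^2-2v^2$.

Let $I_\nu$ and $K_\nu$ be the modified Bessel functions. The product $t_jt_j'$ has density $2u^{j-1}K_0(2\sqrt u)/((j-1)!)^2$. Summing over $j$ shows that the points $s_j$ have intensity $sI_0(s)K_0(s)$. Consequently,

$$
\mathbb P(J=\emptyset)\to cK_1(c),\qquad \mathbb E|J|\to n(c):=c^2(I_0K_0+I_1K_1)(c).
$$

By Fatou's lemma, the lower limit of $\mathbb E\sum_{i\in J}(z_i^2-v^2)$ is at least

$$
G(c):=4\int_0^c s\,I_0(s)K_0(s)\ln(c/s)\,ds=2n(c)-2cI_1(c)K_0(c).
$$

These closed forms vanish at zero, and they satisfy $n'=2cI_0K_0$ and $cG'=2n$, as the integrals do.

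Given $\theta$, take $m=\lfloor n(5)/\theta\rfloor$ and choose $v$ so that $\mathbb E|J|=m\theta$. This is possible because $\mathbb E|J|$ is continuous and decreasing in $v$. As $n$ is strictly increasing, $2mT(v)\to5$ when $\theta\to0$.

At $c=5$ one has [11]

$$
I_0\simeq27.239872,\quad I_1\simeq24.335642,\quad K_0\simeq3.691098\times10^{-3},\quad K_1\simeq4.044613\times10^{-3}.
$$

Thus $n(5)<5$, $G(5)>9.0504$ and $5K_1(5)<0.0203$. Let $d_1$ be the expected gain of the bundle. Since $z_0$ is independent of $(J,\Sigma)$, eq. (7) yields

$$
\liminf_{\theta\to0}\,(d_1-v^2m\theta)\ge G(5)+\bigl(1-\tfrac1{200}\bigr)\bigl(1-5K_1(5)\bigr)>10.025 .
$$

On the other hand, $m\theta_{\rm eff}-v^2m\theta\le m\,\mathbb E(z_1^2-v^2)_+\to10$. Therefore, for small $\theta$,

$$
d_1/m\ge\theta_{\rm eff}+\theta/200. \tag{8}
$$

After the atoms are normalized, the expected coefficient energy is $101(v^2m\theta+O(1))$. This is less than $210Lm\theta$, since $v^2\sim2L$.

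*Assembly.* Embed $\lfloor N/m\rfloor$ bundles in $\mathbb R^M$ by independent uniformly random isometries $O_b$, and leave any remaining atoms unused. Bundle $b$ codes the standard Gaussian vector $z^b=O_b^{\rm T}y$, and the total fit is $\sum_bO_b\hat z^b$. Its gain is

$$
\lfloor N/m\rfloor\, d_1-\sum_{b\ne b'}\mathbb E\,\bigl(O_b\hat z^b\cdot O_{b'}\hat z^{b'}\bigr).
$$

Given $y$, the bundles are independent, and rotational symmetry gives

$$
\mathbb E[O_b\hat z^b\mid y]=y\,\mathbb E[\hat z^b\cdot z^b\mid y]/|y|^2 .
$$

Also, $|y|^2-|z^b|^2$ is a $\chi^2_{M-m-1}$ variable independent of $z^b$. By Jensen's inequality, each cross term is at most $\mathbb E(\hat z\cdot z)^2/(M-m-3)$.

The numerator is $O(L^2)$, because $\sum_Jz_i^2\le2\sum_{i\ge1}z_i^2\mathbf 1_{|z_i|>v}$. As $N\to\infty$, the cross terms thus cost $O(\theta^2L^2/\alpha)=o(\theta)$ per atom.

Fix isometries for which the gain is at least its average. Code the samples in order, stopping before either budget in eq. (1) is exceeded. The costs per sample, divided by $N$, have variances bounded in $N$. Chebyshev's inequality shows that a vanishing fraction of the samples is left uncoded. Equation (8) now gives eq. (6). ∎

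The mechanism is visible in the numbers. Using equally many positive and negative coefficients costs $10-G(5)\simeq0.95$ per bundle. In return, the common direction $\mathbf e_0$, which is worth 1, is fitted without activating another atom. At $\alpha=1$, the construction gives a square dictionary that approximates white noise better than every orthonormal basis, by an amount proportional to $N$.

## Summary and discussion

For white Gaussian data, fixed $\alpha$, small $\theta$ and $210L\le\Lambda<\infty$, we have proved

$$
\frac{\theta}{250}\ \le\ (\alpha-\theta_{\rm eff})-e_\pm\ \le\ C\theta\ln\ln\Lambda .
$$

If in addition $\Lambda\le\exp(L^{o(1)})$, this determines two terms of the ground-state energy:

$$
\alpha-e_\pm=\theta\Bigl[2\ln\frac1\theta-(1+o(1))\ln\ln\frac1\theta\Bigr].
$$

In this regime, no refinement of the RS failure solution can change either term. The expectation that refinements only raise the energy is nevertheless false on white noise, at small $\theta$ and large $\gamma$. This conclusion also holds without a coefficient budget, since removing the budget only lowers the minimum.

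Some questions remain open. For $\Lambda$ polynomial in $L$, our two bounds differ by a factor of order $\ln\ln\ln(1/\theta)$. We do not know whether the dependence on $\Lambda$ in Theorem 1 can be removed. The results are asymptotic, and their constants are not intended for moderate densities. Finally, data generated by a planted dictionary are not exactly white, and we make no claim about the learning threshold for such data.

## Appendix: Derivation of eq. (4)

For random vectors, write $\langle U,V\rangle=\mathbb E(U\cdot V)$ and $\|U\|^2=\langle U,U\rangle$. We denote entropy by $H$, conditional laws by $\mathcal L$, and the Gaussian law with mean $a$ and identity covariance by $\mathcal N_a$.

A law $\mathcal L$ with mean $a$ satisfies ${\rm KL}(\mathcal L\Vert\mathcal N_b)={\rm KL}(\mathcal L\Vert\mathcal N_a)+|a-b|^2/2$. Hence, for any random variable $F$,

$$
I(F;y)=\tfrac12\|\mathbb E[y|F]\|^2+\mathbb E\,{\rm KL}\bigl(\mathcal L(y|F)\Vert\mathcal N_{\mathbb E[y|F]}\bigr). \tag{A1}
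$$

We borrow four known devices:

- conditionally independent resampling, as in the entropic Balog–Szemerédi–Gowers theorem [12];
- a linearity test in the spirit of [13];
- Krivine's rounding [14];
- a binary form of Knothe's rearrangement [15].

### Reduction to an integer code

Round the coordinates of $x$ to neighbouring integers, independently and without bias. The support does not grow, the gain falls by at most $k/4$, and $\mathbb E|x|^2\le2\Lambda k$. From now on, $x$ and $d$ refer to the rounded code. Put

$$
S={\rm supp}\,x,\qquad \zeta={\rm sign}\,x,\qquad B=\ln\Lambda+6,\qquad W=B^4 .
$$

Any random integer vector $\eta$ with $|\eta_i|\le|x_i|$ satisfies

$$
H(\eta)\le L\,\mathbb E\|\eta\|_0+Bk,\qquad H({\rm sign}\,\eta)\le L\,\mathbb E\|\eta\|_0+2k. \tag{A2}
$$

For the first bound, compare with the product law whose weights are $1$ at zero and $\theta/a^2$ at $a\neq0$. Its normalizing constant is at most $e^{4k}$, and $\ln\eta_i^2\le\ln\Lambda+x_i^2/\Lambda$. For the second bound, use the weights $1,\theta,\theta$.

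We may assume $d\ge(2L-B)k$, since otherwise eq. (4) holds. Define

$$
g(x)=\mathbb E[y|x],\qquad A=\mathbb E\,{\rm KL}\bigl(\mathcal L(y|x)\Vert\mathcal N_{g(x)}\bigr).
$$

We have $\|g(x)\|^2=d+\|g(x)-Dx\|^2$. Equations (A1) and (A2) then give

$$
\|g(x)-Dx\|^2\le3Bk,\quad A\le\tfrac32Bk,\quad H(x)\ge(L-\tfrac B2)k,\quad \mathbb E|S|\ge\bigl(1-\tfrac{3B}{2L}\bigr)k. \tag{A3}
$$

### Predictions made by parts of the code

A *copy* is a random vector with the law of $x$. To any copy $x'$ we can attach a standard Gaussian vector, drawn from $\mathcal L(y|x=x')$ independently of everything else. By eq. (A1), for any $F$,

$$
\|\mathbb E[g(x')|F]\|^2\le2I(x';F). \tag{A4}
$$

**Lemma 1.** *Any two jointly distributed copies satisfy $|\langle g(x),g(x')\rangle|\le4I(x;x')+4A$.*

*Proof.* Attach $y$ and $y'$ to the two copies. Write $g=g(x)$, $g'=g(x')$ and $w=(y\pm y')/\sqrt2$. Then

$$
I(x;w)+{\rm KL}(\mathcal L(w)\Vert\mathcal N_0)=\mathbb E\,{\rm KL}(\mathcal L(w|x)\Vert\mathcal N_0)\ge\tfrac12\|\mathbb E[w|x]\|^2\ge\tfrac14\|g\|^2\pm\tfrac12\langle g,g'\rangle .
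$$

Both $y$ and $y'$ are standard Gaussian, so data processing gives

$$
{\rm KL}(\mathcal L(w)\Vert\mathcal N_0)\le I(y;y')\le I(x;x').
$$

Next, $I(x;w)\le I(x;x')+I(x;w|x')$, and

$$
I(x;w|x')\le\mathbb E\,{\rm KL}\bigl(\mathcal L(w|x,x')\Vert\mathcal N_{\pm g'/\sqrt2}\bigr)\le\tfrac14\|g\|^2+2A .
$$

The last step recentres the Gaussian at $(g\pm g')/\sqrt2$ and applies data processing to $(y,y')\mapsto w$. Combining the inequalities proves the claim. ∎

A *piece* $\eta=x_J$ is obtained from a copy $x$ by keeping the coordinates in a random subset $J$ of its support. The subset may depend on $x$ and on further randomness. Set

$$
\nu(\eta)=\mathbb E|J|,\qquad \mu(\eta)=\mathbb E[g(x)\mid\eta],\qquad \bar\mu(\eta)=\mathbb E[g(x)\mid{\rm sign}\,\eta].
$$

Let $\eta,\eta'$ be disjoint pieces of one copy. By eqs. (A2) and (A3),

$$
I(\eta;\eta')\le H(\eta)+H(\eta')+H(x-\eta-\eta')-H(x)\le4Bk. \tag{A5}
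$$

Draw one copy from $\mathcal L(x|\eta)$ and another from $\mathcal L(x|\eta')$, conditionally independently. Their mutual information is at most $I(\eta;\eta')$, so Lemma 1 gives

$$
|\langle\mu(\eta),\mu(\eta')\rangle|\le CBk. \tag{A6}
$$

Linearity of the representation enters through the next lemma.

**Lemma 2.** *Let $\eta_1,\dots,\eta_q$ be jointly distributed pieces, possibly of different copies. Let $c_j$ be constants with $\sum|c_j|\le4$ and $\|D\sum c_j\eta_j\|^2\le k$. Then $\|\sum c_j\mu(\eta_j)\|^2\le CqBk$.*

*Proof.* Put $F=(\eta_1,\dots,\eta_q)$. Given $F$, draw $\tau_1,\dots,\tau_q$ independently, with $\tau_j$ distributed as the complementary piece of $\eta_j$ given $\eta_j$. Each $\eta_j+\tau_j$ is a copy. By eq. (A5),

$$
I(F;\tau)\le\sum_jI(\eta_j;\tau_j)\le4qBk .
$$

Now draw $F^*=(\eta_j^*)$ from $\mathcal L(F|\tau)$, conditionally independently of $F$. Define

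$$
Z=\sum_jc_j\,g(\eta_j+\tau_j),\qquad Z^*=\sum_jc_j\,g(\eta^*_j+\tau_j).
$$

By eq. (A3) and the hypothesis, both vectors lie within $C\sqrt{Bk}$ of $D\sum c_j\tau_j$ in the norm $\|\cdot\|$.

We have $\mathbb E[Z|F]=\sum c_j\mu(\eta_j)$. Each copy $\eta_j^*+\tau_j$ shares at most $I(F;\tau)$ of information with $F$. Equation (A4) therefore gives $\|\mathbb E[Z^*|F]\|\le C\sqrt{qBk}$, and the claim follows. ∎

Apply Lemma 2 to the relation $x-\eta-\eta'=0$, where $\eta'=x-\eta$. It bounds by $CBk$ the quantity

$$
\|g(x)-\mu(\eta)-\mu(\eta')\|^2=\|g(x)\|^2-\|\mu(\eta)\|^2-\|\mu(\eta')\|^2+2\langle\mu(\eta),\mu(\eta')\rangle .
$$

Equations (A2) and (A4) give $\|\mu(\cdot)\|^2\le2L\nu(\cdot)+2Bk$ for both pieces. We also have $\|g(x)\|^2\ge(2L-B)k$ and $\nu(\eta)+\nu(\eta')\le k$. With eq. (A6), this shows that every piece satisfies

$$
\|\mu(\eta)\|^2=2L\,\nu(\eta)+O(Bk). \tag{A7}
$$

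### Elimination of the amplitudes

**Lemma 3.** *Every piece satisfies $\|\mu(\eta)-\bar\mu(\eta)\|^2\le CWk$. In particular, $\|\bar\mu(\eta)\|^2=2L\nu(\eta)+O(Wk)$.*

*Proof.* Let $q=\lceil\log_2\Lambda\rceil\le CB$ and $w_j=2^{q-j}/(2^q-1)$ for $1\le j\le q$. These weights sum to one, and their subset sums are all the multiples of $w_q$ in $[0,1]$.

Consider random multipliers $t_i\in[0,1]$ on a random set $K\subset S$. Round them independently and without bias to neighbouring multiples of $w_q$. The binary digits define sets $K_j\subset K$ such that

$$
\Bigl\|D\Bigl(t\odot x_K-\sum_jw_jx_{K_j}\Bigr)\Bigr\|^2\le\tfrac14w_q^2\,\mathbb E|x|^2\le k/4, \tag{A8}
$$

where $\odot$ is the coordinatewise product. For $j<q$, every $i\in K_j$ has $t_i\ge w_j-w_q\ge w_j/2$.

Resample $(x,\eta)$ given ${\rm sign}\,\eta$ to obtain $(x',\eta')$. Then

$$
\|\mu(\eta)-\mu(\eta')\|^2=2\|\mu(\eta)-\bar\mu(\eta)\|^2 .
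$$

On $J^+=\{i:|\eta_i|>|\eta_i'|\}$, put $\delta_i=1-\eta_i'/\eta_i$. For $0<s<1$, let $K(s)=\{i\in J^+:\delta_i\ge s\}$ and $\nu_s=\mathbb E|K(s)|$.

On $K(s)$ we have $x'=(1-s)\,t\odot x$ with $t_i\in[0,1]$. Equation (A8) and Lemma 2 imply

$$
\|\mu(x'_{K(s)})\|\le(1-s)\sum_jw_j\|\mu(x_{K_j})\|+CB\sqrt k .
$$

By eq. (A7), this gives $\sqrt{2L\nu_s}\le(1-s)\sqrt{2L\nu_s}+CB\sqrt k$, that is,

$$
s\sqrt{L\nu_s}\le CB\sqrt k. \tag{A9}
$$

Next apply eq. (A8) with $K=J^+$ and $t=\delta$, so that $t\odot x_K=(\eta-\eta')_{J^+}$. For $j<q$, the new digit sets satisfy $K_j\subset K(w_j/2)$. Equations (A7) and (A9) give

$$
w_j\|\mu(x_{K_j})\|\le CB\sqrt k .
$$

The same bound holds for $j=q$, because $w_q\le2/L$. Treat the coordinates with $|\eta_i'|>|\eta_i|$ symmetrically, obtaining sets $K_j'$.

Finally, apply Lemma 2 to $\eta-\eta'-\sum w_jx_{K_j}+\sum w_jx'_{K'_j}$. This yields $\|\mu(\eta)-\mu(\eta')\|\le CqB\sqrt k\le C\sqrt{Wk}$. The second assertion follows from eq. (A7) and Pythagoras' theorem. ∎

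### The cube of predictions

Given $(x,y)$, draw $\epsilon$ uniformly from $\{\pm1\}^S$, and let $J=\{i\in S:\epsilon_i=1\}$. The vector $\psi=\bar\mu(x_J)$ is a fixed function of $\zeta_J$. For each $\zeta$, expand it in Walsh functions of $\epsilon$:

$$
\psi(\zeta,\epsilon)=b_0(\zeta)+\sum_{i\in S}\epsilon_i\,b_i(\zeta)+\psi_{\ge2}(\zeta,\epsilon).
$$

Let $\Gamma=(b_i\cdot b_j)_{i,j\in S}$.

**Lemma 4.** *We have $\|\psi_{\ge2}\|^2\le CWk$ and $\mathbb E\ln\det({\rm Id}+\Gamma)\ge k\ln L-Ck\ln W$.*

*Proof.* Take independent uniform $\epsilon,\epsilon'$. Exchange each pair of coordinates independently with probability $1/2$, obtaining $\epsilon^1,\epsilon^2$. The corresponding pieces obey $x_J+x_{J'}=x_{J^1}+x_{J^2}$. By Lemmas 2 and 3,

$$
\|\psi(\epsilon)+\psi(\epsilon')-\psi(\epsilon^1)-\psi(\epsilon^2)\|^2\le CWk .
$$

On the left, a Walsh coefficient of degree $p\ge1$ contributes $4-2^{3-p}$ times its squared norm, and there are no cross terms. This factor vanishes for $p=1$ and is at least 2 for $p\ge2$, which proves the first assertion.

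The second assertion is trivial if $W>\sqrt L$, so assume $W\le\sqrt L$. Take *any* coupling of $\epsilon,\epsilon'$ in which each is uniform given $x$. Apply Lemma 2 to

$$
x_J-x_{J'}=x_{J\setminus J'}-x_{J'\setminus J}.
$$

Together with Lemma 3, the first assertion, and eqs. (A6) and (A7), this gives

$$
\Bigl\|\sum_i(\epsilon_i-\epsilon_i')b_i\Bigr\|=\Bigl(\tfrac L2\,\mathbb E|\epsilon-\epsilon'|^2\Bigr)^{1/2}+O(\sqrt{Wk}).
$$

Square this identity and subtract the case of independent $\epsilon,\epsilon'$. With $R=\mathbb E[\epsilon\epsilon'^{\rm T}\mid\zeta]$, we obtain

$$
\mathbb E\,{\rm Tr}\bigl[(\Gamma-\tfrac L2{\rm Id})R\bigr]=O(\sqrt{WL}\,k). \tag{A10}
$$

Let $U$ be the matrix sign of $\Gamma-\frac L2{\rm Id}$. The operator norm is submultiplicative under entrywise products, so the matrix $(\sin(U_{ij}/2))$ has norm at most $\sinh(1/2)<1$. It is therefore the cross-covariance of two jointly Gaussian standard vectors. By the arcsine law, their signs $\epsilon,\epsilon'$ have $R=U/\pi$.

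Equation (A10) now bounds the expected trace norm of $\Gamma-\frac L2{\rm Id}$ by $C\sqrt{WL}\,k$. On average, at most $CL^{-1/4}k$ eigenvalues of $\Gamma$ lie below $L/4$. Using eq. (A3), we conclude that

$$
\mathbb E\ln\det({\rm Id}+\Gamma)\ge(\mathbb E|S|-CL^{-1/4}k)\ln(L/4)\ge k\ln L-Ck.\qquad∎
$$

### Confinement of the data

Put $\bar y=\mathbb E[y|\zeta]$ and $r=y-\bar y$. Lemma 3 and eq. (A3) give

$$
\|\bar y\|^2\ge2Lk-CWk. \tag{A11}
$$

For $i\in S$, let $u_i=b_i\cdot r+z_i$, where the $z_i$ are fresh independent standard Gaussians.

**Lemma 5.** *The conditional differential entropy satisfies $h(u|\zeta)\le k\ln W+Ck$.*

*Proof.* Let $a_i$ be the conditional median of $u_i$ given $\zeta$ and the preceding coordinates of $u$. Now choose

$$
\epsilon_i={\rm sign}(u_i-a_i).
$$

Given $\zeta$, this vector is uniform. Thus $(\zeta,\epsilon)$ has the same law as before, although $\epsilon$ now depends on $y$. In particular, the bound on $\|\psi_{\ge2}\|$ remains valid, and so does

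$$
\langle\psi,\bar y\rangle=\|\psi\|^2=2L\,\mathbb E|J|+O(Wk).
$$

Since $\psi$ is a function of $\zeta_J$, eqs. (A1) and (A2) give

$$
\|\psi\|^2+2\langle\psi,r\rangle=2\langle\psi,y\rangle-\|\psi\|^2\le2H(\zeta_J)\le2L\,\mathbb E|J|+4k .
$$

Hence $\langle\psi,r\rangle\le CWk$.

The constant term satisfies $\langle b_0,r\rangle=0$. Moreover, by eqs. (A1), (A2) and (A11),

$$
\|\mathbb E[r|\zeta,\epsilon]\|^2\le2H(\zeta,\epsilon)-\|\bar y\|^2\le CWk .
$$

The Cauchy–Schwarz inequality gives $|\langle\psi_{\ge2},r\rangle|\le CWk$. It follows that $\mathbb E\sum_i\epsilon_i\,b_i\cdot r\le CWk$.

Each $\epsilon_ia_i$ has conditional mean zero, and $\mathbb E\sum_i\epsilon_iz_i\le k$. Therefore

$$
\mathbb E\sum_{i\in S}|u_i-a_i|=\mathbb E\sum_{i\in S}\epsilon_iu_i\le CWk .
$$

To finish, use the chain rule and compare each conditional density with the Laplace density $e^{-|u_i-a_i|/W}/(2W)$. ∎

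### Completion of the proof

Let $\Pi$ be the orthogonal projection onto the span of the atoms in $S$. It is determined by $\zeta$ and has rank at most $|S|$. Since $\mathbb E[r|\zeta]=0$,

$$
d\le\|\Pi y\|^2\le\|\bar y\|^2+\|\Pi r\|^2. \tag{A12}
$$

Let $\mathcal G$ be the centred Gaussian law with covariance ${\rm Id}+(W-1)\Pi$. Changing the reference measure gives

$$
2\,\mathbb E\,{\rm KL}(\mathcal L(r|\zeta)\Vert\mathcal N_0)\ge(1-W^{-1})\|\Pi r\|^2-k\ln W+2\,\mathbb E\,{\rm KL}(\mathcal L(r|\zeta)\Vert\mathcal G).
$$

If $r$ had law $\mathcal G$, then $u$ would be Gaussian with covariance at least ${\rm Id}+\Gamma$. Its density would be at most $\det({\rm Id}+\Gamma)^{-1/2}$. Data processing and Lemmas 4 and 5 therefore give

$$
2\,\mathbb E\,{\rm KL}(\mathcal L(r|\zeta)\Vert\mathcal G)\ge\mathbb E\ln\det({\rm Id}+\Gamma)-2h(u|\zeta)\ge k\ln L-Ck\ln W .
$$

Insert these bounds into eq. (A1) with $F=\zeta$, and use $H(\zeta)\le(L+2)k$. The result is

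$$
\|\bar y\|^2+(1-W^{-1})\|\Pi r\|^2\le k\,(2L-\ln L+C\ln W).
$$

By eq. (A11), this first shows that $\|\Pi r\|^2\le CWk$. The factor $1-W^{-1}$ can then be replaced by 1 at a cost of $Ck$. Since $\ln W\le C\ln\ln\Lambda$, eq. (A12) gives eq. (4). ∎
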